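\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf Stable Conditional Gradient Methods}

\vspace{5pt}

{\Large \bf for Ill-Posed Optimization Problems}

\vspace{5pt}

{\Large \bf and Their Exact Order of Complexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the cost of solving a smooth convex problem in a Hilbert space
stably when the feasible set is accessed by linear minimization. Accuracy
$\alpha$ in the objective, together with a change of at most $\eta$ in the
output under arbitrarily small perturbations of the data, requires order
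$1/(\alpha\eta^{2})$ linear minimizations. This lower bound holds for all
deterministic and randomized methods, even for least squares problems over a
polytope in which only the right-hand side is perturbed. It is attained by
Konnov's conditional gradient method with regularization. In particular, no
such method with the rate $O(1/k)$ is uniformly stable, whereas the gradient
projection method is. The same construction gives the sharp stability bound for
arbitrary subgradient methods.
\end{abstract}

\section{Introduction} \label{sc:1}

We consider the problem
\begin{equation} \label{eq:1.1}
 \min_{x \in D} f(x),
\end{equation}
where $f$ is a smooth convex function and $D$ is a bounded, closed and convex
subset of a real Hilbert space $H$. We write $f^{*}$ for the optimal value and
set $\Delta(x)=f(x)-f^{*}$. Problem (\ref{eq:1.1}) is ill-posed in general, so
a small value of $\Delta$ is not all that one wants from a method. Its iterates
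should converge strongly, and its output should change little when the data
change little. The Tikhonov regularization \cite{Tik63,BG94} serves both
purposes.

Konnov \cite{Kon17} combined this regularization with the gradient projection
and conditional gradient methods. Both of his two-level methods converge
strongly and reach accuracy $\alpha$ in $O(\alpha^{-1-2\sigma})$ iterations,
where $\sigma \in (0,1]$ is arbitrary. The basic methods need $O(\alpha^{-1})$
iterations, so regularization seems to be almost free in both cases. Later work
on regularized conditional gradient methods, such as \cite{GHL23}, also treats
exact data. This leaves the second purpose: what does stability cost?

In this paper, we answer this question up to absolute constants. Suppose that
the gradient of $f$ may be perturbed by $\delta$ and the set $D$ by $h$, where
$\delta+h>0$. Consider all methods that reach accuracy $\alpha$ with $N$ linear
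minimizations over $D$. We prove (Theorem \ref{thm:3}) that, for normalized
problems, the least possible worst-case change of the output has the order
\begin{equation} \label{eq:1.2}
 \Omega=\min\left\{1,\ \frac{1}{\sqrt{\alpha N}}+\frac{\delta}{\alpha}
 +\sqrt{\frac{h}{\alpha}}\right\}.
\end{equation}
The last two terms belong to the problem itself, and the gradient projection
method attains them in $O(1/\alpha)$ steps. The first term belongs to linear
minimization, and it does not vanish with the perturbation. Thus keeping the
change of the output below $\eta$ multiplies the usual complexity $1/\alpha$ by
$1/\eta^{2}$. Konnov's conditional gradient method turns out to be optimal in
this sense for every $\sigma$.

The upper bound in (\ref{eq:1.2}) follows from standard arguments. Our main
result is that the first term cannot be reduced (Theorem \ref{thm:2}). Known
lower bounds for linear minimization methods \cite{Jag13,Lan13,GL26,Pok26}
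concern accuracy. They do not settle our question, because a stable method need
not approximate the Tikhonov solution or any other prescribed point. It may
choose among all approximate solutions, and it may round or randomize the data
before doing so.

The closest earlier work is that of Ahn et al. \cite{AJJ22} on the
reproducibility of gradient methods; see also \cite{HRS16,BFGT20,ZYKH23}. For
non-smooth problems they proved that arbitrarily small errors can change the
output by order $1/(\alpha\sqrt{N})$, provided the method moves in the linear
span of the observed subgradients. They expected their bounds to hold without
this restriction. For unrestricted first-order methods, a related
$\alpha^{-4}$ bound on the cost of generalization in full-batch learning was
obtained in \cite{ACKL21}. Our construction also proves the non-smooth bound of
\cite{AJJ22} for all methods (Theorem \ref{thm:4}).

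\section{Stability properties of regularization methods} \label{sc:2}

Throughout, $H$ is separable and infinite-dimensional, $B$ is its closed unit
ball, and $\pi_{D}$ is the projection onto $D$. We use the following normalized
assumptions.

{\bf (A1)} {\em The set $D \subseteq B$ is nonempty, closed and convex. The
function $f:H \to \R$ is convex, its gradient is Lipschitz with constant $1$,
and $\|f'(x)\| \le 1$ for $x \in B$.}

Any problem with a bounded feasible set and a Lipschitz gradient on $H$ takes
this form after scaling. Two problems $(f,D)$ and $(\tilde f,\tilde D)$
satisfying {\bf (A1)} are called {\em $(\delta,h)$-close} if
$\|f'(x)-\tilde f'(x)\| \le \delta$ for all $x \in B$ and the Hausdorff
distance between $D$ and $\tilde D$ is at most $h$. We need four more
definitions.

(a) A {\em linear oracle} for $D$ is a Borel map $O:H \to D$ such that $O(p)$
maximizes $\langle p,\cdot \rangle$ over $D$.

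(b) A {\em method with $N$ calls} successively chooses
$p^{1},\ldots,p^{N} \in H$, receives the answers $O(p^{k})$, and then chooses
an output $x \in H$. Each choice is an arbitrary Borel function of $f$, of the
previous answers, and of a random seed. Here functions carry the topology of
uniform convergence on bounded sets. Thus the method knows $f$ completely, and
only the oracle calls are counted.

(c) A method is {\em $\alpha$-accurate} if $x \in D$ almost surely and
$\E\Delta(x) \le \alpha$ for every problem satisfying {\bf (A1)} and every
linear oracle.

(d) The {\em deviation} $\omega(\delta,h)$ of a method is the supremum of
$\E\|x-\tilde x\|$ over all pairs of $(\delta,h)$-close problems and their
oracles. The two outputs $x$ and $\tilde x$ are computed with the same seed.

For $\varepsilon \in (0,1]$ set
$$
 \varphi_{\varepsilon}(x)=f(x)+0.5\varepsilon\|x\|^{2}.
$$
Let $z(\varepsilon)$ be the unique minimizer of $\varphi_{\varepsilon}$ over
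$D$, and let $\varphi^{*}_{\varepsilon}$ be the minimal value. Estimates of the
following kind are classical; see e.g. \cite{AW93}.

\begin{proposition} \label{pro:1}
Let {\bf (A1)} hold and $\varepsilon \in (0,1]$. Then:

(i) if $x \in D$ and
$\varphi_{\varepsilon}(x)-\varphi^{*}_{\varepsilon} \le \tau$, we have
$\Delta(x) \le \tau+\varepsilon/2$ and
$\|x-z(\varepsilon)\|^{2} \le 2\tau/\varepsilon$;

(ii) for $(\delta,h)$-close problems we have
$\|z(\varepsilon)-\tilde z(\varepsilon)\| \le
\delta/\varepsilon+2\sqrt{h/\varepsilon}$.
\end{proposition}
{\bf Proof.}
Part (i) follows from $f \le \varphi_{\varepsilon}$, from
$\varphi^{*}_{\varepsilon} \le f^{*}+\varepsilon/2$, and from strong convexity.
For (ii), write $z=z(\varepsilon)$ and $\tilde z=\tilde z(\varepsilon)$. The
point $\tilde z$ lies within distance $h$ of $D$, and
$\|\varphi_{\varepsilon}'(z)\| \le 2$. Hence the optimality of $z$ gives
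$\langle \varphi_{\varepsilon}'(z),z-\tilde z\rangle \le 2h$. Likewise,
$\langle \tilde\varphi_{\varepsilon}'(\tilde z),\tilde z-z\rangle \le 2h$.
Adding these inequalities, we obtain
$\varepsilon\|z-\tilde z\|^{2}-\delta\|z-\tilde z\| \le 4h$, which implies (ii).
\QED

If projections are available, this degree of stability needs no extra work.
Take the gradient projection method
\begin{equation} \label{eq:2.1}
 x^{0}=\pi_{D}(0), \quad x^{k+1}=\pi_{D}[x^{k}-f'(x^{k})].
\end{equation}
For $h=0$ the next argument is the one used in \cite{HRS16,AJJ22}.

\begin{proposition} \label{pro:2}
Let {\bf (A1)} hold, $\alpha \in (0,1]$ and $k=\lfloor 1/\alpha \rfloor$. Then
method (\ref{eq:2.1}) gives $\Delta(x^{k}) \le \alpha$, and
$\|x^{k}-\tilde x^{k}\| \le \delta/\alpha+3\sqrt{h/\alpha}$ for
$(\delta,h)$-close problems.
\end{proposition}
{\bf Proof.}
For a solution $x^{*}$ we have
$\Delta(x^{k}) \le \|x^{0}-x^{*}\|^{2}/(2k) \le 1/(2k) \le \alpha$; see
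\cite[Theorem 3.1]{BT09}. Next, let $x=\pi_{D}(u)$ and
$\tilde x=\pi_{\tilde D}(\tilde u)$, where $\|u-x\| \le 1$ and
$\|\tilde u-\tilde x\| \le 1$. Then $\langle u-x,\tilde x-x\rangle \le h$ and
$\langle \tilde u-\tilde x,x-\tilde x\rangle \le h$. Their sum gives
$\|x-\tilde x\|^{2} \le \langle u-\tilde u,x-\tilde x\rangle+2h$, and so
$$
 \|x-\tilde x\|^{2} \le \|u-\tilde u\|^{2}+4h.
$$
This applies to every projection in (\ref{eq:2.1}). The map
$x \mapsto x-f'(x)$ is nonexpansive by the Baillon--Haddad theorem. Therefore
$e_{i}=\|x^{i}-\tilde x^{i}\|$ satisfies $e_{0}^{2} \le 4h$ and
$e_{i+1}^{2} \le (e_{i}+\delta)^{2}+4h$. By induction,
$e_{i} \le i\delta+2\sqrt{(i+1)h}$, and it remains to take $i=k$.
\QED

These estimates are sharp. To see this, let
$S_{n}=\{-n^{-1/2},n^{-1/2}\}^{n}$, a set of unit vectors in $\R^{n}$. Two of
its points are {\em neighbors} if they differ in exactly one coordinate. The
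following averaging argument goes back to Enflo \cite{Enf69} and Assouad
\cite{Ass83}.

\begin{lemma} \label{lm:1}
If a map $Z:S_{n} \to \R^{n}$ satisfies $\langle Z(s),s\rangle \ge 1/2$ for all
$s$, then $\|Z(s)-Z(s')\| \ge n^{-1/2}$ for some neighbors $s,s'$.
\end{lemma}
{\bf Proof.}
Let $s$ be uniformly distributed on $S_{n}$, and let $s^{(i)}$ be its neighbor
in coordinate $i$. Then
$$
 1 \le 2\,\E\langle Z(s),s\rangle
 =\sum_{i=1}^{n}\E\, s_{i}\bigl(Z_{i}(s)-Z_{i}(s^{(i)})\bigr)
 \le \sqrt{n}\,\max_{s,i}\|Z(s)-Z(s^{(i)})\|.
$$
\QED

\begin{proposition} \label{pro:3}
Let $\alpha \in (0,1/4]$. Every $\alpha$-accurate method, even one that knows
$D$ completely, satisfies
$$
 \omega(\delta,0) \ge \tfrac{1}{5}\min\{1,\delta/\alpha\}, \qquad
 \omega(0,h) \ge \tfrac{1}{5}\min\{1,\sqrt{h/\alpha}\}.
$$
\end{proposition}
{\bf Proof.}
Let $\delta>0$. Take $D=B$ and $f(x)=t\langle e,x\rangle$ with a fixed unit
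vector $e$. Accuracy forces $\E\langle e,x\rangle \ge 1/2$ for $t=-2\alpha$ and
$\E\langle e,x\rangle \le -1/2$ for $t=2\alpha$. Divide $[-2\alpha,2\alpha]$
into $n=\lceil 4\alpha/\delta \rceil \le 5\max\{1,\alpha/\delta\}$ equal parts.
Across one of them the mean output changes by at least $1/n$.

Now let $h>0$ and $n=\lceil 4\alpha/h \rceil \le 5\max\{1,\alpha/h\}$. In a
subspace $\R\times\R^{n}$ of $H$, let $f$ be the first coordinate and set
$$
 D_{s}=\{(-2\alpha\langle s,u\rangle,\ u/2) : u \in \conv S_{n}\},
 \quad s \in S_{n}.
$$
For neighbors these sets are at Hausdorff distance at most $4\alpha/n \le h$.
Since $f^{*}=-2\alpha$, the parameter $u$ of the output on $D_{s}$ satisfies
$\langle \E u,s\rangle \ge 1/2$. Lemma \ref{lm:1} gives
$\omega(0,h) \ge 1/(2\sqrt{n})$.
\QED

\section{Two-level conditional gradient method and its stability} \label{sc:3}

We recall the method of \cite[Section 5]{Kon17}. Under {\bf (A1)} its line
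search can be replaced with an explicit step-size.

\medskip
\noindent {\bf Method (CGRM).}

{\em Step 0:} Fix $\nu \in (0,1)$ and $\sigma>0$. Define
$\varepsilon_{l}=\nu^{l}$ and $\tau_{l}=\varepsilon_{l}^{1+\sigma}$. Start from
$w^{0}=O(0)$ with $l=1$.

{\em Step 1:} Begin level $l$ with $\varepsilon=\varepsilon_{l}$,
$x^{0}=w^{l-1}$ and $k=0$.

{\em Step 2:} Compute $y^{k}=O(-\varphi_{\varepsilon}'(x^{k}))$ and
$\mu_{k}=\langle \varphi_{\varepsilon}'(x^{k}),x^{k}-y^{k}\rangle$. If
$\mu_{k} \le \tau_{l}$, record $w^{l}=x^{k}$, increase $l$ by one and return to
Step 1.

{\em Step 3:} Put $x^{k+1}=x^{k}+(\mu_{k}/8)(y^{k}-x^{k})$, increase $k$ by one
and return to Step 2.
\medskip

The usual analysis of the conditional gradient method (cf. \cite{Jag13})
applies at each level.

\begin{lemma} \label{lm:2}
Let {\bf (A1)} hold and $\varepsilon,\tau \in (0,1]$. From any $x^{0} \in D$,
the iterations of Steps 2 and 3, run without the stopping test, satisfy
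$\varphi_{\varepsilon}(x^{k})-\varphi^{*}_{\varepsilon} \le 16/k$ for
$k \ge 1$. The inequality $\mu_{k} \le \tau$ occurs within $34/\tau$ calls.
\end{lemma}
{\bf Proof.}
Set $e_{k}=\varphi_{\varepsilon}(x^{k})-\varphi^{*}_{\varepsilon}$. Convexity
and {\bf (A1)} give $0 \le e_{k} \le \mu_{k} \le 4$, so the steps are feasible.
The gradient of $\varphi_{\varepsilon}$ is Lipschitz with constant $2$, and
$\|y^{k}-x^{k}\| \le 2$. Hence
\begin{equation} \label{eq:3.1}
 e_{k+1} \le e_{k}-\mu_{k}^{2}/8+4(\mu_{k}/8)^{2}=e_{k}-\mu_{k}^{2}/16.
\end{equation}
It follows that $1/e_{k+1} \ge 1/e_{k}+1/16$ whenever $e_{k+1}>0$, so
$e_{k} \le 16/k$. Let $j=\lceil 16/\tau \rceil$. If $\mu_{k}>\tau$ for all
$k<2j$, then $e_{2j}<e_{j}-j\tau^{2}/16 \le 0$, which is impossible. Finally,
$2j \le 34/\tau$.
\QED

\begin{theorem} \label{thm:1}
Consider the problems satisfying {\bf (A1)}.

(i) For $\alpha \in (0,1]$ and $N \ge 64/\alpha$ there is a deterministic
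$\alpha$-accurate method with $N$ calls such that
$$
 \omega(\delta,h) \le 16/\sqrt{\alpha N}+\delta/\alpha+2\sqrt{h/\alpha}
 \quad \mbox{for all } \delta,h \ge 0.
$$

(ii) (CGRM) finds $w^{l}$ within $35\varepsilon_{l}^{-1-\sigma}/(1-\nu)$ calls.
This output satisfies $\Delta(w^{l}) \le 1.5\varepsilon_{l}$, and its deviation
is at most
$3\varepsilon_{l}^{\sigma/2}+\delta/\varepsilon_{l}+2\sqrt{h/\varepsilon_{l}}$.
\end{theorem}
{\bf Proof.}
For (i), take $x^{0}=O(0)$ and make $N-1$ iterations with $\varepsilon=\alpha$.
By Lemma \ref{lm:2}, Proposition \ref{pro:1} (i) applies to the last point with
$\tau=32/N \le \alpha/2$. This point is therefore $\alpha$-accurate and lies
within $8/\sqrt{\alpha N}$ of $z(\alpha)$. Now use Proposition \ref{pro:1} (ii)
and the triangle inequality.

For (ii), the number of calls is at most
$1+\sum_{i=1}^{l}34/\tau_{i} \le 35/((1-\nu)\tau_{l})$. Proposition
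\ref{pro:1} (i) applies to $w^{l}$ with $\tau=\tau_{l}$. It gives the stated
accuracy and $\|w^{l}-z(\varepsilon_{l})\|^{2} \le 2\varepsilon_{l}^{\sigma}$,
and we conclude as before.
\QED

The Armijo rule of \cite{Kon17} gives (\ref{eq:3.1}) with another positive
constant in place of $1/16$. So part (ii) holds for the original method as
well, with another constant in the number of calls. In particular, the exponent
$1+2\sigma$ can be replaced with $1+\sigma$. We will show that no method with
the same stability has a smaller exponent.

\section{Polytopes with hidden vertices} \label{sc:4}

We now build a polytope generated by two similar families of points and a
neutral part. Each point in a family carries its own noise vector, and a
combination of $N$ such points always retains some noise. For a query formed
from one family, the retained noise makes that family win again. A tiny change
of the input decides which family is met first, and the other one then stays
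hidden.

Fix integers $N,n \ge 1$ and set
$$
 K=N+1, \qquad \rho=1/(8\sqrt{K}), \qquad S=S_{n}.
$$
The noise vectors need two properties of Gaussian matrices: restricted
isometry, and a ball inside the convex hull of the columns. The latter is due
to Gluskin \cite{Glu89}, and the two are used together in compressed sensing
\cite{Woj10}. We prove the version that we need.

\begin{lemma} \label{lm:3}
There are integers $m,M$ and vectors $g_{0}$ and $g_{t,i}$
($t \in S$, $1 \le i \le M$) in $\R^{m}$ such that:

(i) every matrix $G$ whose columns are at most $K$ of these vectors, with
distinct indices, satisfies $0.5\|c\| \le \|Gc\| \le 1.5\|c\|$ for all $c$;

(ii) $\max_{i}\langle q,g_{t,i}\rangle \ge \rho\|q\|$ for all $q \in \R^{m}$
and $t \in S$.
\end{lemma}
{\bf Proof.}
Let $C \ge 100$ be a large absolute constant, and set
$$
 m=\lceil CK(n+\ln K)\rceil, \qquad \lambda=\rho^{2}m=m/(64K), \qquad
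 M=\lceil e^{4\lambda}\rceil \ge K.
$$
Choose the vectors independently with the normal distribution
$\mathcal{N}(0,I/m)$. The singular values of a matrix with $K$ such columns
differ from $1$ by at most $\sqrt{K/m}+\beta$, except with probability
$2e^{-m\beta^{2}/2}$; see \cite[Theorem II.13]{DS01}. Take $\beta=0.4$ and note
that $\sqrt{K/m} \le 0.1$. Then (i) fails with probability at most
\begin{equation} \label{eq:4.1}
 2(1+2^{n}M)^{K}e^{-0.08m} \le 2(3\cdot 2^{n})^{K}e^{-0.0175m}.
\end{equation}

Next, take a $\rho/2$-net of the unit sphere of $\R^{m}$ with at most
$(1+4/\rho)^{m}$ points. For a unit vector $q$, the event
$\langle q,g_{t,i}\rangle \ge 2\rho$ has the probability that a standard normal
variable exceeds $2\sqrt{\lambda}$. This is at least $e^{-3\lambda}$ when $C$
is large. Hence the probability that
$\max_{i}\langle q,g_{t,i}\rangle<2\rho$ for some $t$ and some net point $q$ is
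at most
\begin{equation} \label{eq:4.2}
 2^{n}(1+4/\rho)^{m}\exp(-e^{\lambda})
 \le \exp(n+2048K^{3/2}\lambda-e^{\lambda}).
\end{equation}
Since $\lambda \ge C(n+\ln K)/64$, both (\ref{eq:4.1}) and (\ref{eq:4.2}) are
less than $1/2$ for large $C$. Fix vectors for which neither failure occurs.
Their norms are at most $1.5$, so for every unit $q$ the maximum in (ii) is at
least $2\rho-0.75\rho \ge \rho$.
\QED

By the separation theorem, (ii) means that $\conv\{g_{t,i}:1 \le i \le M\}$
contains the ball of radius $\rho$ about the origin, for each $t$.

Choose $r \in (0,1/2]$, $\theta \in (0,\rho/2]$, and two functions
$\psi_{1},\psi_{2}:S \to [0,r]$, which we call {\em profiles}. Let $X$ be the
orthogonal sum $\R a \oplus \R b \oplus E_{1} \oplus E_{2}$, where $a,b$ are
unit vectors and $E_{1},E_{2}$ are copies of $\R^{m}$. The copy of a vector $g$
in $E_{j}$ is written $g^{j}$. For $j=1,2$ set
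$$
 y_{j}=b+\theta g_{0}^{j}, \qquad
 v^{j}_{t,i}=b+\psi_{j}(t)a+g^{j}_{t,i}.
$$
All these vectors have norm at most $2$, and $\|y_{1}-y_{2}\| \le 3\theta$.

For $d>\dim X$, let $U:X \to \R^{d}$ be a uniformly distributed linear
isometry. Fix a finite set $W \subset \R^{d}$, independent of $U$, of vectors
of norm $1/2$ such that $\max_{w \in W}\langle p,w\rangle \ge \|p\|/4$ for all
$p$. A $1$-net of the unit sphere, scaled by $1/2$, has this property. In
$\R^{d}\times\R^{n}$ define the lists
$$
 V_{0}=W\times S, \qquad
 V_{j}=\{(Uv^{j}_{t,i},t): t \in S,\ 1 \le i \le M\}, \quad j=1,2,
$$
and the polytopes
$$
 Q_{j}=\conv(V_{0}\cup V_{j}), \qquad Q_{12}=\conv(V_{0}\cup V_{1}\cup V_{2}).
$$
They lie in the ball of radius $\sqrt{5}$. Since $\|\theta g_{0}\| \le \rho$,
we have
\begin{equation} \label{eq:4.3}
 (U(y_{j}+\psi_{j}(t)a),t) \in Q_{j} \quad \mbox{for all } t \in S.
\end{equation}
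Fix an order on $V_{0}$ and on the indices $(t,i)$, and place $V_{0}$ before
$V_{1}$ and $V_{1}$ before $V_{2}$. The oracle of each polytope returns the
first maximizing entry of its list.

By a {\em procedure} we mean Borel rules that take an input $y \in \R^{d}$ and
a seed independent of $U$, and successively produce points
$(p^{k},u^{k}) \in \R^{d}\times\R^{n}$, $k=1,\ldots,K$. The first $N$ points
are submitted to an oracle, each point may depend on the earlier answers, and
the last point is the output. {\em Run $j$} is the execution with the input
$Uy_{j}$ and the oracle of $Q_{j}$. In this run, let $L_{k} \subseteq X$ be the
span of $y_{j}$ and of those $v^{j}_{t,i}$ whose entries were returned in the
first $k-1$ calls. This subspace is orthogonal to $E_{3-j}$.

We first show that the noise cannot be cancelled within $L_{k}$.

\begin{lemma} \label{lm:4}
In run $j$, let $q \in L_{k}$ and let $q_{E}$ be the component of $q$ in
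$E_{j}$. Then
$$
 \|q_{E}\| \ge (4\rho/r)|\langle q,a\rangle| \quad \mbox{and} \quad
 \|q_{E}\| \ge 2\rho\theta\|q\|.
$$
\end{lemma}
{\bf Proof.}
Write $q=c_{0}y_{j}+\sum c_{t,i}v^{j}_{t,i}$, where the sum is over at most $N$
distinct indices. Lemma \ref{lm:3} (i) gives
$$
 2\|q_{E}\| \ge \Bigl(\theta^{2}c_{0}^{2}+\sum c_{t,i}^{2}\Bigr)^{1/2}
 \ge 8\rho\Bigl(\theta|c_{0}|+\sum|c_{t,i}|\Bigr).
$$
It remains to use $|\langle q,a\rangle| \le r\sum|c_{t,i}|$,
$\|q\| \le 2(|c_{0}|+\sum|c_{t,i}|)$ and $\theta \le 1$.
\QED

Set $\zeta=\rho^{2}\theta/64$. We call a run {\em regular} if
$$
 \dist(U^{\top}p^{k},L_{k}) \le \zeta\|p^{k}\| \quad
 \mbox{for } k=1,\ldots,K.
$$
Random embeddings are a standard way to obtain such a property; see e.g.
\cite{WS16}. In our case the entry selected by the oracle depends on the whole
of $U$, so we take a union bound over all possible selections.

\begin{lemma} \label{lm:5}
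For any procedure and any profiles, run $j$ fails to be regular with
probability at most
\begin{equation} \label{eq:4.4}
 \kappa_{d}=K(4m+4)(1+2^{n}M)^{N}
 \exp\left(-\frac{(d-K)\zeta^{2}}{4m+4}\right).
\end{equation}
In particular, $\kappa_{d} \to 0$ as $d \to \infty$.
\end{lemma}
{\bf Proof.}
Fix the seed, a number $k \le K$, and a word of length $k-1$ whose letters are
either $0$ or indices $(t,i)$. Consider a fictitious run whose answers are
dictated by this word. The letter $0$ means the first maximizer over $V_{0}$,
and the letter $(t,i)$ means $(Uv^{j}_{t,i},t)$, whether or not it is optimal.
Let $L$ be the span of $y_{j}$ and of the vectors $v^{j}_{t,i}$ named in the
word. This subspace is not random, and $\dim L \le K$. The $k$-th point $(p,u)$
of the fictitious run depends on $U$ only through the restriction $U|_{L}$.

Condition on this restriction. For a unit vector $e \in X$ orthogonal to $L$,
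the vector $Ue$ is uniformly distributed on the unit sphere of
$(UL)^{\perp}$, a space of dimension at least $d-K$. By the spherical cap
estimate \cite[Lemma 2.2]{Bal97}, the event
$|\langle p,Ue\rangle|>\beta\|p\|$ has probability at most
$2e^{-(d-K)\beta^{2}/2}$. Apply this with $\beta=\zeta/\sqrt{2m+2}$ to an
orthonormal basis of the orthogonal complement of $L$ in $X$. We see that
$\dist(U^{\top}p,L)>\zeta\|p\|$ has probability at most
$(4m+4)e^{-(d-K)\beta^{2}/2}$.

For every $U$, the true run coincides up to its $k$-th point with the
fictitious run of the word that records its answers, and then $L_{k}=L$.
Summing over $k$ and over at most $(1+2^{n}M)^{N}$ words gives (\ref{eq:4.4}).
\QED

The key property is that a regular run does not notice the other family.

\begin{lemma} \label{lm:6}
Suppose that
\begin{equation} \label{eq:4.5}
 |\psi_{1}(t)-\psi_{2}(t)| \le 2\rho^{2}/r \quad \mbox{for all } t \in S.
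\end{equation}
If run $j$ is regular, then it is unchanged when the oracle of $Q_{j}$ is
replaced with that of $Q_{12}$.
\end{lemma}
{\bf Proof.}
Let $j'=3-j$ and let $(p,u)$ be the $k$-th query of run $j$. Write
$U^{\top}p=q+e$ with $q \in L_{k}$ and $\|e\| \le \zeta\|p\|$. Fix an entry
$(Uv^{j'}_{t,i},t)$ of $V_{j'}$. We compare it with entries that have the same
second component $t$, so the term $\langle u,t\rangle$ plays no role.

Suppose first that $\|q\| \le \|p\|/16$. Then
$$
 \langle p,Uv^{j'}_{t,i}\rangle \le 2(1/16+\zeta)\|p\| \le \|p\|/4.
$$
Hence some entry of $W\times\{t\}$ has at least the same value and comes
earlier in the list.

Suppose now that $\|q\|>\|p\|/16$. By Lemma \ref{lm:3} (ii), there is an index
$i'$ with $\langle q,g^{j}_{t,i'}\rangle \ge \rho\|q_{E}\|$. On the other hand,
$\langle q,g^{j'}_{t,i}\rangle=0$. Using (\ref{eq:4.5}) and both inequalities
of Lemma \ref{lm:4}, we obtain
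\begin{align*}
 \langle p,Uv^{j}_{t,i'}-Uv^{j'}_{t,i}\rangle
 &\ge \rho\|q_{E}\|-(2\rho^{2}/r)|\langle q,a\rangle|-4\zeta\|p\| \\
 &\ge 0.5\rho\|q_{E}\|-4\zeta\|p\|
 \ge \rho^{2}\theta(\|q\|-\|p\|/16)>0.
\end{align*}
Hence an entry of $V_{j}$ has a strictly larger value.

Thus the first maximizer in the list of $Q_{12}$ is not an entry of $V_{j'}$,
and so it is the first maximizer in the list of $Q_{j}$. Induction on $k$
completes the proof.
\QED

\section{Complexity estimates} \label{sc:5}

We can now prove the main lower bound. Its right-hand side does not depend on
the size of the perturbation.

\begin{theorem} \label{thm:2}
Let $0<\alpha \le 2^{-14}$, $N \ge 1$ and $\delta>0$. Every $\alpha$-accurate
method with $N$ calls satisfies
\begin{equation} \label{eq:5.1}
 \min\{\omega(\delta,0),\ \omega(0,\delta)\}
 \ge \frac{1}{2000}\min\left\{1,\frac{1}{\sqrt{\alpha N}}\right\}.
\end{equation}
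For $\omega(\delta,0)$, the bound is realized by two least squares problems
that have the same polytope, oracle and matrix, and differ only in the
right-hand side. For $\omega(0,\delta)$, it is realized by one quadratic
function and two translates of a polytope.
\end{theorem}
{\bf Proof.}
We use the construction of Section \ref{sc:4} with
$$
 r=54\sqrt{\alpha} \le 1/2, \qquad n=\lceil 32r^{2}K\rceil, \qquad
 \theta=\min\{\delta,\rho/2\}.
$$
Note that
\begin{equation} \label{eq:5.2}
 n \le 93312\,\alpha N+7 \le 10^{5}\max\{1,\alpha N\}.
\end{equation}
Choose $d$ so that $\kappa_{d} \le 1/(8\sqrt{n})$.

We first turn the method into a procedure. Identify a subspace of $H$ with
$\R^{d}\times\R^{n}\times\R^{d}$, and let $P,P':H \to \R^{d}$ be the coordinate
maps onto its first and third factors. Given one of our polytopes $Q$ and a
vector $y \in \R^{d}$ with $\|y\| \le 2$, consider the problems
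\begin{align}
 f(x)&=\tfrac{1}{4}\|Px-y/3\|^{2}, & D&=\tfrac{1}{3}(Q\times\{0\});
 \label{eq:5.3}\\
 f(x)&=\tfrac{1}{4}\|Px-P'x\|^{2}, & D&=\tfrac{1}{3}(Q\times\{y\}).
 \label{eq:5.4}
\end{align}
Both satisfy {\bf (A1)}. A change of $y$ by at most $3\theta$ gives a
$(\delta,0)$-close problem in (\ref{eq:5.3}) and a $(0,\delta)$-close problem
in (\ref{eq:5.4}). Fix either of the two forms. Knowing $y$, we know $f$, and
one call to the oracle of $Q$ supplies one answer of an oracle for $D$. So the
method defines a procedure. Its output $(p,u) \in Q$ consists of the first two
blocks of $3x$, and $f(x)=\|p-y\|^{2}/36$. If $Q$ contains a point with first
block $y$, then $f^{*}=0$, and accuracy implies
\begin{equation} \label{eq:5.5}
 \E\|p-y\| \le 6\sqrt{\alpha}=r/9.
\end{equation}

Next we show that the output must reflect the profile. For $s \in S$ define the
affine function
$$
 \chi_{s}(u)=0.5r(1-\langle s,u\rangle).
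$$
Its restriction to $S$ is a profile. Consider run $j$ with $\psi_{j}=\chi_{s}$.
Since $\chi_{s}(s)=0$, relation (\ref{eq:4.3}) gives $(Uy_{j},s) \in Q_{j}$.
Hence (\ref{eq:5.5}) holds with $y=Uy_{j}$ for every $U$. Moreover,
\begin{equation} \label{eq:5.6}
 \chi_{s}(u) \le \langle U(a-2b),\,p-Uy_{j}\rangle \quad
 \mbox{for all } (p,u) \in Q_{j}.
\end{equation}
Indeed, both sides are affine, and they are equal on $V_{j}$. On $V_{0}$ the
left side is at most $1/2$ and the right side is at least
$2-\sqrt{5}/2>1/2$. By (\ref{eq:5.5}) and (\ref{eq:5.6}), the output satisfies
$\E\chi_{s}(u) \le \sqrt{5}\,r/9<r/4$.

Let $Z(s)$ be the mean of $u$ in this run, taken over $U$ and the seed. It does
not depend on the other profile. It does not depend on $j$ either, because
interchanging $E_{1}$ and $E_{2}$ preserves the distribution of $U$. We have
shown that $\langle Z(s),s\rangle \ge 1/2$ for all $s$. By Lemma \ref{lm:1},
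there are neighbors $s,s'$ with $\|Z(s)-Z(s')\| \ge n^{-1/2}$.

Finally, we put both families into one polytope. Take $\psi_{1}=\chi_{s}$ and
$\psi_{2}=\chi_{s'}$. For $t \in S$ we have
$$
 |\psi_{1}(t)-\psi_{2}(t)|=r/n \le 1/(32rK)=2\rho^{2}/r,
$$
so (\ref{eq:4.5}) holds. Let $\hat u_{j}$ be the second block of the output for
the input $Uy_{j}$ and the polytope $Q_{12}$. By Lemmas \ref{lm:5} and
\ref{lm:6}, it equals the corresponding block in run $j$ with probability at
least $1-\kappa_{d}$. Both blocks lie in $\conv S$ and so have norm at most
$1$. Therefore,
$$
 \|\E\hat u_{1}-\E\hat u_{2}\| \ge n^{-1/2}-4\kappa_{d} \ge 1/(2\sqrt{n}).
$$
Hence there is a fixed $U$ for which
$\E\|\hat u_{1}-\hat u_{2}\| \ge 1/(2\sqrt{n})$, the mean now being over the
seed only. For this $U$, take the two problems with $Q=Q_{12}$ and
$y=Uy_{1},Uy_{2}$. The outputs of the method satisfy
$\E\|x-\tilde x\| \ge 1/(6\sqrt{n})$. Together with (\ref{eq:5.2}) this gives
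(\ref{eq:5.1}).
\QED

The two problems are chosen without knowledge of the seed. Also, $n \le 8K$, so
the values of $m$ and $M$ in Lemma \ref{lm:3} and formula (\ref{eq:4.4}) show
that a dimension polynomial in $N$ and $1/\delta$ is sufficient.

We now combine the upper and lower estimates.

\begin{theorem} \label{thm:3}
Let $0<\alpha \le 2^{-14}$, $\delta,h \ge 0$ and $\delta+h>0$. Then:

(i) for $N \ge 64/\alpha$, the infimum $\omega^{*}$ of $\omega(\delta,h)$ over
all $\alpha$-accurate methods with $N$ calls satisfies
$$
 \Omega/6000 \le \omega^{*} \le 16\,\Omega,
$$
where $\Omega$ is defined in (\ref{eq:1.2});

(ii) for $0<\eta<1/2000$, an $\alpha$-accurate method with
$\omega(\delta,h) \le \eta$ needs at least
$(4\cdot 10^{6}\alpha\eta^{2})^{-1}$ calls, and
$\lceil 1024/(\alpha\eta^{2})\rceil$ calls are sufficient whenever
$\delta/\alpha+2\sqrt{h/\alpha} \le \eta/2$.
\end{theorem}
{\bf Proof.}
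The deviation is nondecreasing in $\delta$ and $h$. By Theorem \ref{thm:2} and
Proposition \ref{pro:3}, it is at least $\min\{1,T\}/2000$ for each of the
three terms $T$ of the sum in (\ref{eq:1.2}). This gives the lower bound in
(i). The upper bound follows from Theorem \ref{thm:1} (i) and the trivial
inequality $\omega \le 2$. In (ii), estimate (\ref{eq:5.1}) forces
$(\alpha N)^{-1/2} \le 2000\eta$, and sufficiency follows from Theorem
\ref{thm:1} (i).
\QED

By Proposition \ref{pro:3}, the last condition in (ii) is necessary up to a
constant factor. Without normalization, for $D$ in a ball of radius $R$, a
gradient with Lipschitz constant $L$, and $\|f'\| \le LR$ on this ball, the
complexity has the order
$$
 \frac{LR^{2}}{\alpha}\cdot\frac{R^{2}}{\eta^{2}}.
$$

We note two consequences. First, compare Theorem \ref{thm:1} (ii) with
(\ref{eq:5.1}) and Proposition \ref{pro:3}. For fixed $\nu$, every $\sigma>0$
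and all sufficiently large $l$, (CGRM) has the least possible order of
deviation for its accuracy and number of calls. This holds for all perturbation
levels at once, although the method does not know them. Any method with
accuracy $\alpha$ and deviation $O(\alpha^{\sigma/2})$ needs order
$\alpha^{-1-\sigma}$ calls.

Second, the limit case $\sigma=0$ is incompatible with uniform stability.
Suppose that a method guarantees $\E\Delta(x^{k}) \le C/k$ after $k$ calls, with
$C \ge 1$. Then for every $k \ge 2^{14}C$ the deviation of $x^{k}$ is at least
$1/(2000\sqrt{C})$, however small the perturbation is. By Proposition
\ref{pro:2}, nothing of this kind happens for the gradient projection method.

\section{Lower estimate for subgradient methods} \label{sc:6}

A linear oracle for a set is a subgradient oracle for its support function.
This allows us to apply Section \ref{sc:4} to non-smooth problems.

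{\bf (A2)} {\em $D=B$, and $f:H \to \R$ is convex and Lipschitz with constant
$1$.}

Now the method does not know $f$. At each of $N$ points $p \in H$ it receives
$f(p)$ and a subgradient $G(p)$. The points and the output are arbitrary Borel
functions of the earlier answers and the seed. Accuracy is defined as before,
for all problems satisfying {\bf (A2)} and all Borel subgradient oracles $G$.

\begin{theorem} \label{thm:4}
Let $0<\alpha \le 1/80$ and $\delta>0$. For every $\alpha$-accurate method with
$N$ subgradient calls there are a vector $c$ with $\|c\| \le \delta$ and
functions $f$ and $\tilde f=f+\langle c,\cdot\rangle$ satisfying {\bf (A2)},
with oracles $G$ and $\tilde G=G+c$, such that
$$
 \E\|x-\tilde x\| \ge \max\left\{\frac{1}{320\,\alpha\sqrt{N+1}},\
 \frac{1}{5}\min\left\{1,\frac{\delta}{\alpha}\right\}\right\}.
$$
\end{theorem}
{\bf Proof.}
The second bound is realized by the linear functions from the proof of
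Proposition \ref{pro:3}. For the first, use Section \ref{sc:4} with $n=1$,
$r=40\alpha$, $\theta=\min\{\delta,\rho/2\}$ and the constant profiles
$\psi_{1}=\psi_{2}=r$. Choose $d$ so that $\kappa_{d} \le 1/32$. Regard
$\R^{d}$ as a subspace of $H$, with orthogonal projection $P$, and set
$$
 f_{j}(x)=\tfrac{1}{4}\max_{(p,u) \in Q_{12}}\langle x,p-Uy_{j}\rangle,
 \quad j=1,2.
$$
These functions satisfy {\bf (A2)}. If $(p,u)$ is the answer of the oracle of
$Q_{12}$ to the query $(Px,0)$, then $G_{j}(x)=(p-Uy_{j})/4$ is a subgradient
of $f_{j}$ at $x$, and $f_{j}(x)=\langle G_{j}(x),x\rangle$. The functions and
oracles differ as required, with $c=U(y_{1}-y_{2})/4$. Let $x_{j}$ be the
output of the method for $f_{j}$. The method defines a procedure whose output
for the input $Uy_{j}$ and the polytope $Q_{12}$ is $(Px_{j},0)$.

By (\ref{eq:4.3}), $f_{1}(x) \ge (r/4)\langle x,Ua\rangle$. For the unit vector
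$\bar x=U(4b-3a)/5$, the expression $\langle \bar x,p-Uy_{1}\rangle$ equals
$-0.6r$ on $V_{1}\cup V_{2}$ and is at most $-0.3 \le -0.6r$ on $V_{0}$. Hence
$\min_{B}f_{1} \le -0.15r$, and accuracy gives
\begin{equation} \label{eq:6.1}
 \E\langle x_{1},Ua\rangle \le -0.6+4\alpha/r=-1/2.
\end{equation}

By Lemmas \ref{lm:5} and \ref{lm:6}, with probability at least $15/16$ both
runs are regular and coincide with the executions on $Q_{12}$. On this event
$U^{\top}Px_{j}$ lies within $\zeta$ of a vector $q_{j}$ from the subspace
$L_{K}$ of run $j$. Since $q_{2}$ is orthogonal to $E_{1}$, Lemma \ref{lm:4}
yields
$$
 \|x_{1}-x_{2}\| \ge \|q_{1}-q_{2}\|-2\zeta
 \ge (4\rho/r)\bigl(|\langle x_{1},Ua\rangle|-\zeta\bigr)-2\zeta.
$$
We have $|\langle x_{1},Ua\rangle| \le 1$, $\zeta \le 1/16$ and
$\zeta \le \rho/(4r)$. Taking the mean over $U$ and the seed and using
(\ref{eq:6.1}), we obtain
$$
 \E\|x_{1}-x_{2}\| \ge \frac{4\rho}{r}\left(\frac{1}{2}-\frac{1}{16}
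 -\frac{1}{16}\right)-\frac{\rho}{2r}=\frac{\rho}{r}
 =\frac{1}{320\,\alpha\sqrt{N+1}}.
$$
The same inequality therefore holds for some fixed $U$.
\QED

For a method that uses only subgradients, $\tilde G$ is an oracle for $f$ with
error at most $\delta$. In this model, with $\delta=O(\alpha)$ and $N$ at least
of order $\alpha^{-2}$, the projected subgradient method with small steps has
squared deviation $O(1/(\alpha^{2}N)+\delta^{2}/\alpha^{2})$; see
\cite[Theorem 2]{AJJ22}. The matching lower bound was proved there for linear
span methods. Theorem \ref{thm:4} establishes it for all methods.

\section{Conclusions} \label{sc:7}

We found the order of the best relation between accuracy, stability and the
number of linear minimizations for smooth convex problems in Hilbert spaces.
Requiring deviation $\eta$ multiplies the complexity by $\eta^{-2}$, and
neither randomization nor another choice of regularization avoids this factor.
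The two-level conditional gradient method with the Tikhonov term attains the
bound. The same factor is necessary for subgradient methods, whereas the
gradient projection method is optimally stable at its usual cost. All these
estimates are worst-case estimates over a class of problems with perturbed
data. They do not concern strong convergence on a single problem with exact
data.

\end{document}
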